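# Covering a Relation with Few Affine Formulas: Tight Inapproximability under the Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** An affine cover of a Boolean relation is a family of systems of linear equations modulo 2 whose solution sets have the relation as their union. It is the same thing as a DNF of parities, or an OR-AND-XOR circuit. Given a truth table of length $N$, a greedy algorithm finds a cover within a factor $1+\ln N$ of the smallest in time $N^{O(\log N)}$. We show that, under the randomized Exponential Time Hypothesis, this running time is needed even for the ratio $N^{1-\varepsilon}$. For every fixed $\varepsilon\in(0,1/2)$, it takes time $N^{\Omega(\log N)}$ to distinguish relations covered by $N^{\varepsilon}$ affine formulas from relations that need $N^{1-\varepsilon}$. Under the same hypothesis, polynomial time cannot distinguish $2^{n^{0.96}}$ formulas from $2^{n-n^{0.96}}$, where $N=2^n$. These results hold for fully specified truth tables.

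## 1 INTRODUCTION

Affine formulas, the conjunctions of linear equations modulo 2, are short and easy to reason with. Zanuttini [23] therefore proposed them as approximations of a knowledge base given by its set of models $R$. He showed that a largest affine subset of $R$ can be found in time roughly $|R|^{\log|R|}$. A single affine formula may capture very little of $R$, however. To answer every query one needs a disjunction of affine formulas whose models are exactly $R$. We call this an *affine cover*, and write $\operatorname{cov}(R)$ for the least number of formulas in one.

Affine covers form a standard language in knowledge compilation [11]. They are called sums of pseudoproducts in logic synthesis [20], and DNFs of parities or OR-AND-XOR circuits in complexity theory [8]. Computing $\operatorname{cov}(R)$ from a truth table of length $N$ is the minimum circuit size problem for this depth-three class, with size measured by the top fan-in.

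Hirahara, Oliveira and Santhanam [16] proved the exact problem NP-hard, by a reduction from set cover. On the other hand, listing the affine subsets of $R$ [23, 5] and choosing among them greedily gives the ratio $1+\ln N$ in time $N^{O(\log N)}$. Larger ratios therefore cannot be NP-hard unless NP has quasi-polynomial algorithms. For ordinary DNFs the greedy algorithm runs in polynomial time (see [2]), so one may ask whether affine covers also admit a useful approximation in polynomial time.

We show that they do not, assuming the randomized Exponential Time Hypothesis (rETH). Every ratio between $1+\ln N$ and $N^{1-\varepsilon}$ has time complexity $N^{\Theta(\log N)}$, while the ratio $N$ is trivial. To our knowledge, no polynomial ratio was previously excluded for this problem. Such bounds under worst-case assumptions are scarce for any measure of circuit size, as discussed in [7]. Huang, Ilango and Ren [17] obtain one for circuits with an oracle given in the input. Cavalar, de Rezende, Gray and Santhanam [7] obtain one under rETH for monotone circuits consistent with a list of examples. Our instances are total functions, and there is no oracle.

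Totality is the main difficulty. The reduction must write down all of $R$ without knowing a satisfying assignment, and an assignment must then yield a small cover of *every* point of $R$. After presenting our tools (Section 2), we encode a 3CNF formula with $s$ clauses as a crossword of side $O(\sqrt s)$ (Section 3). We then build a relation whose points are themselves tuples of affine formulas about the lines of this crossword (Section 4). If the crossword has a solution, the relation has large affine subsets through all but a negligible part of its points. If the formula is unsatisfiable, it has no large affine subset at all. Finally, a random substitution removes the negligible part and leaves only $O(\sqrt s)$ variables when $\varepsilon$ is fixed (Section 5).

Several ingredients are adapted from earlier work. Crosswords are free games, which Aaronson, Impagliazzo and Moshkovitz [1] used for quasi-polynomial lower bounds. Ours combine a grouping argument like that of [9], the use of algebraic geometry codes in constant-rate proofs [3], and the tensor test of Dinur, Sudan and Wigderson [10]. The random substitution is a linear analogue of randomized graph products [4], close to subspace designs [14]. The main new steps are Proposition 2 and the construction of Section 4.

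## 2 PRELIMINARIES AND TECHNICAL TOOLS

We write $\log$ for the logarithm in base 2, put $[m]=\{1,\dots,m\}$, and identify $\{0,1\}$ with $\mathbb F_2$. A *flat* is a nonempty affine subspace. Its *direction* is the linear subspace of which it is a coset. For $R\subseteq\{0,1\}^n$ we put $N=2^n$, and $\operatorname{cov}(R)$ is the least number of flats whose union is $R$.

**Example 1** *The relation $\{000,010,100,111\}$ is not a flat. Any two points form a flat, so it has a cover of size 2. The vectors of odd weight form a single flat, although their smallest DNF has $2^{n-1}$ terms.*

The following upper bound is standard.

**Proposition 1 (greedy cover)** *A cover of $R$ by at most $(1+\ln N)\operatorname{cov}(R)$ flats can be computed in time $N^{O(\log N)}$.*

*Proof.* Every flat is the affine hull of at most $n+1$ points. List those contained in $R$ and apply the greedy algorithm for set cover [19]. □

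By the sparsification lemma [18], rETH is equivalent to the following statement: for some $\gamma>0$, no bounded-error randomized algorithm decides the satisfiability of 3CNF formulas with $s$ clauses in time $O(2^{\gamma s})$.

We need two tools, both proved in the appendix. The first concerns a flat of linear maps that has few equations per column. It says that any few vectors from a large subspace can be forced into the image of one map of the flat. The codimension of that subspace does not depend on the number of vectors. The statement is in the spirit of the bounds on affine spaces of matrices of high rank [21].

**Proposition 2 (forcing)** *Let $g,q\ge1$ be integers, $C=24gq$ and $K=\mathbb F_2^C$. Let $Y$ be a finite vector space over $\mathbb F_2$, and let $U$ be a linear subspace of $\operatorname{Hom}(K,Y)$ of codimension at most $gC$. There is a linear subspace $Y'\subseteq Y$ of codimension at most $4g$ such that, for all $y_1,\dots,y_q\in Y'$, every coset of $U$ contains a map whose image contains $y_1,\dots,y_q$.*

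The second tool concerns codes over $\mathbb F=\mathbb F_{1024}$. For a linear code $\mathcal A$, let $\mathcal A^j$ be the span of the coordinatewise products of $j$ of its vectors. Given $k$, the following two objects can be built in polynomial time.

**(A)** A linear code $\mathcal A\subseteq\mathbb F^{m_1}$, with $m_1=\Theta(k)$, that contains the all-one vector and projects onto $\mathbb F^k$ on its first $k$ coordinates, and such that $\mathcal A^4$ has distance at least $m_1/2$.

Indeed, for each power $G\ge32$ of 32, the tower of [12] has a function field over $\mathbb F$ of genus at most $G$ with more than $31G$ rational places. Its one-point codes are constructible in polynomial time [22]. Take the least such $G\ge k$ and the code of length $31G$ and degree $2G$, and reorder the coordinates.

**(B)** A $0/1$ matrix $H$ with $m_2$ columns, where $2m_1\le m_2\le4m_1$, and at most $m_2/2$ rows. Each row and column has at most $d$ ones. For every set $S$ of at most $\alpha m_2$ columns, at least $|S|$ rows have exactly one 1 in $S$. Here $d$ and $\alpha>0$ are absolute constants.

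To obtain $H$, take a lossless expander [6] with $m_2$ left vertices, $m_2/4$ right vertices and constant left degree $D\ge2$, in which sets of at most $\alpha m_2$ left vertices expand by $3D/4$. Split the right vertices into pieces of degree at most $4D$, and take the adjacency matrix.

Note that $\mathcal A\subseteq\mathcal A^3\subseteq\mathcal A^4$. The kernel of $H$ over $\mathbb F$ has dimension at least $m_1$, so we can fix a linear injection $\iota:\mathcal A^4\to\ker H$. Put $m=m_1+m_2$, and call $(f,\iota f)\in\mathbb F^m$ the *extension* of $f$. The extensions form a linear code $\mathcal D$ of distance at least $m_1/2\ge m/10$. The next statement is a variant of the theorem of [10].

**Proposition 3 (gluing)** *There is an absolute constant $\mu\in(0,1/40]$ with the following property. Let $M_r,M_c$ be $m\times m$ matrices over $\mathbb F$, with the rows of $M_r$ and the columns of $M_c$ in $\mathcal D$. Suppose they agree outside a set of fewer than $\mu^2m^2$ marked cells. Call a row or column clean if it has at most $\mu m$ marked cells. Then some matrix $M$, with all rows and columns in $\mathcal D$, equals $M_r$ on every clean row and $M_c$ on every clean column.*

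In this situation fewer than $\mu m$ rows, and fewer than $\mu m$ columns, are not clean.

## 3 CROSSWORDS

A *crossword* is an $m\times m$ grid over an alphabet $\Sigma=\mathbb F_2^\kappa$. Its $2m$ rows and columns are its *lines*. Each line $a$ has a flat $W_a\subseteq\Sigma^m$ of *words*, given by equations. Each cell has a nonempty set of *allowed* letters.

Suppose that words have been chosen for the two lines through a cell. The cell is *good* if they put the same letter there and this letter is allowed. Otherwise it is *bad*. A *solution* is a choice of words for all lines with no bad cell.

### 3.1 Encoding a formula

Let $\varphi$ be a 3CNF formula with $s$ clauses. At the cost of a constant factor in size, we assume that each variable has a bounded number of occurrences. Each clause has three literals, possibly repeated.

Split the variables into $O(\sqrt s)$ groups of size $O(\sqrt s)$, and give each group a row. A clause then shares a row with $O(\sqrt s)$ other clauses. By greedy colouring, assign the clauses to $O(\sqrt s)$ columns so that clauses in the same column share no row. A clause *uses* the cells of its column that lie in the rows of its variables. No cell is used by two clauses.

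Give each cell four unknowns $z_1,z_2,z_3,z_4\in\mathbb F$, subject to $z_4=z_1z_2z_3$. Add the following affine equations.

- *In columns.* The cells used by one clause carry the same quadruple, with $z_4=0$.
- *In rows.* Suppose the $i$th literal of a clause has variable $\xi$, and consider the cell that the clause uses in the row of $\xi$. Its *reading* of $\xi$ is $z_i+1$ if the literal is positive, and $z_i$ otherwise. All readings of a variable are equal.

This *base system* is solvable if and only if $\varphi$ is satisfiable. Given a model, let $z_i$ be 0 for true literals and 1 for false ones. Conversely, every clause has some $z_i=0$, so setting a variable to true exactly when its reading is 1 satisfies $\varphi$.

By adding unused cells and trivial equations, we make the grid $k\times k$ with exactly $k$ equations per line, for some $k=\Theta(\sqrt s)$. Write the equations of row $u$ as $\ell_{u,e}=0$ and those of column $v$ as $\ell'_{v,e}=0$, for $e\in[k]$.

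Take the codes of Section 2 for this $k$. Each coefficient of $\ell_{u,e}$, including the constant one, is a function of $u\in[k]$. Complete it to a vector of $\mathcal A$. This defines $\ell_{u,e}$ for all $u\in[m_1]$, and we define $\ell'_{v,e}$ for $v\in[m_1]$ in the same way. Let $\mathcal A_0$ consist of the vectors of $\mathcal A^4$ that vanish on $[k]$.

The crossword of $\varphi$ has side $m=m_1+m_2$ and alphabet $\mathbb F^6$, so $\kappa=60$. We view it as six layers, with the following codes.

| Layer | $Z_1,Z_2,Z_3$ | $Z_4$ | $P$ | $Q$ |
|---|---|---|---|---|
| Row code | $\mathcal A$ | $\mathcal A^3$ | $\mathcal A$ | $\mathcal A_0$ |
| Column code | $\mathcal A$ | $\mathcal A^3$ | $\mathcal A_0$ | $\mathcal A$ |

In a word of a row, each layer must be the extension of a vector of its row code, and similarly for columns. With $Z=(Z_1,\dots,Z_4)$, the words of a row $u\le m_1$ and of a column $v\le m_1$ must also satisfy, respectively,

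$$P(u,e)=\ell_{u,e}\big(Z(u,1),\dots,Z(u,k)\big),\qquad Q(e,v)=\ell'_{v,e}\big(Z(1,v),\dots,Z(k,v)\big)\tag{1}$$

for all $e\in[k]$. Every line has words, because $\mathcal A$ projects onto $\mathbb F^k$. In the cells of $[m_1]^2$, the allowed letters are those with $Z_4=Z_1Z_2Z_3$. Elsewhere all letters are allowed.

**Proposition 4 (encoding)** *The crossword of $\varphi$ has side $m=\Theta(\sqrt s)$ and is computable in polynomial time. With $\eta=\mu^2$:*

1. *two distinct words of a line differ in at least $\eta m$ cells;*
2. *if $\varphi$ is satisfiable, the crossword has a solution;*
3. *otherwise, every choice of words has at least $\eta m^2$ bad cells.*

*Proof.* The first item follows from the distance of $\mathcal D$.

For the second, note that applying one linear map to all rows of a matrix keeps its columns in any linear code that contained them, and symmetrically. Fix a linear map that completes vectors of $\mathbb F^k$ to vectors of $\mathcal A$. Apply it to the rows and then to the columns of the matrices $z_1,z_2,z_3$ of a base solution. This gives $Z_1,Z_2,Z_3$ on $[m_1]^2$, and we put $Z_4=Z_1Z_2Z_3$.

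Define the first $k$ columns of $P$ by (1). They lie in $\mathcal A^4$, and they vanish on $[k]$ by the row equations. Complete the rows of $P$ with the same linear map, and define $Q$ symmetrically. Finally, replace the rows and then the columns of each layer by their extensions. The result is a solution.

For the third item, suppose that some choice has fewer than $\eta m^2$ bad cells. Mark them and apply Proposition 3 to each layer. A vector of $\mathcal D$ is determined linearly by its coordinates in the clean rows. Hence every row of a glued matrix is a linear combination of clean rows, and so is the extension of a vector of the row code. The same holds for columns. Restrict the six glued matrices to $[m_1]^2$.

The matrix $Z_4-Z_1Z_2Z_3$ has its rows and columns in $\mathcal A^3$. A clean row has at most $\mu m<m_1/2$ nonzero entries, so it is zero. Each column then has fewer than $\mu m$ nonzero entries, so the whole matrix is zero.

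For fixed $e$, the difference of the two sides of the first equation in (1), as a function of $u$, lies in $\mathcal A^4$. It vanishes on the clean rows, hence everywhere. Since $P(u,e)=0$ for $u\in[k]$, all row equations of the base system hold. The column equations hold by symmetry, so $\varphi$ is satisfiable. □

### 3.2 Short lists

If each line is limited to a short list of words, unsatisfiability already shows on a few lines. The proof uses the sampling technique of [13].

**Proposition 5 (local failure)** *There is an absolute integer $c_0\ge1$ such that the following holds for all integers $h\ge1$. Let $\varphi$ be unsatisfiable. Erase at most $\eta m/4$ lines, and give every other line $a$ a nonempty list $\Lambda_a\subseteq W_a$ of at most $2^h$ words. Then there are sets $I$ of unerased rows and $J$ of unerased columns, each of size at most $c_0h^2$, such that every choice of words from their lists has a bad cell in $I\times J$.*

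*Proof.* Draw sets $I_0$ and $J_0$ of $O(h)$ unerased rows and columns at random, with repetition. Call an unerased line *ambiguous* if two words of its list agree at all its crossings with $I_0\cup J_0$. Two distinct words differ at no fewer than $\eta m/2$ crossings with unerased lines, and a list has at most $2^{2h}$ pairs. With a suitable constant, each line is therefore ambiguous with probability at most $\eta/8$. Fix $I_0,J_0$ with at most $\eta m/4$ ambiguous lines. Call a line *regular* if it is neither erased nor ambiguous.

There are $2^{O(h^2)}$ choices $\sigma$ of listed words for $I_0\cup J_0$. Each defines a choice $w^\sigma$ for all lines, as follows. A regular line takes the unique listed word that matches $\sigma$ at its crossings with $I_0\cup J_0$, if there is one. In all other cases the line takes an arbitrary word.

By Proposition 4, $w^\sigma$ has at least $\eta m^2/2$ bad cells that lie on two regular lines. By random sampling and a union bound, some set $S$ of $O(h^2)$ cells, each on two regular lines, contains a bad cell of every $w^\sigma$.

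Let $I$ and $J$ consist of $I_0$, $J_0$ and the lines through $S$. Suppose a choice from their lists has no bad cell in $I\times J$, and let $\sigma$ be its restriction to $I_0\cup J_0$. Then it agrees with $w^\sigma$ on every line through $S$. So it has a bad cell in $S$, a contradiction. □

## 4 THE RELATION OF A CROSSWORD

Fix an integer $L$ with $1\le L\le s^{1/30}$, which will control the gap. Put

$$g=\lceil64L/\eta\rceil,\quad h=4g,\quad p=c_0h^2,\quad q=\kappa p+h,$$
$$C=24gq,\quad r=(\kappa+3)p,\quad T=16LCr.$$

Thus $p,q,r=\Theta(L^2)$, $C=\Theta(L^3)$ and $T=\Theta(L^6)$. All implied constants are absolute, and $s$ is taken large. Since $m=\Theta(\sqrt s)$, we have

$$L^{14}\log m=o(m).\tag{2}$$

### 4.1 Definition

**Probes.** Consider a line $a$, and let $z\in\mathbb F_2^{\kappa m}$ stand for the bits of its letters. Draw $2\kappa m$ independent uniform affine functions of $z$ among those that vanish on $W_a$. Call them the *checks* of $a$. The *probes* of $a$ are its checks and the $\kappa m$ coordinate functions. With probability $1-o(1)$, every line has the following two properties.

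- **(P1)** The common zero set of the checks is $W_a$.
- **(P2)** The linear parts of any $(C+1)q$ probes are linearly independent.

Indeed, the codimension $\nu$ of $W_a$ satisfies $\eta m-1\le\nu\le\kappa m$, by Proposition 4 and the Singleton bound. The checks fail to span the functions vanishing on $W_a$ with probability at most $2^{\nu-2\kappa m}$. For a given set of probes that includes a check, the linear parts sum to zero with probability at most $2^{-\nu}$. There are at most $(3\kappa m+1)^{(C+1)q}=2^{o(m)}$ sets to consider. From now on we assume (P1) and (P2).

**Blocks.** Introduce $m$ further *mask* variables $\rho\in\mathbb F_2^m$. Let $Y$ be the space of affine functions of $(z,\rho)$, and $Y_0$ the subspace of those that do not depend on $\rho$. With $K=\mathbb F_2^C$, put

$$X=\prod_{\text{lines }a}\operatorname{Hom}(K,Y).$$

A point $x\in X$ has one *block* $x_a$ for each line. One may read $x_a$ as an affine formula with $C$ equations, which says that all functions in its image vanish.

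**Assertions.** A function $y\in Y_0$ is *short* for line $a$ if it is the sum of a constant and at most $q$ probes of $a$. By (P2) this expression is unique. Let $\bar y$ be the function obtained by deleting the checks from it. Then $\bar y=y$ on $W_a$. We say that line $a$ *asserts* the equation $\bar y=0$ in $x$ for every short $y$ in the image of $x_a$.

A *filling* gives each cell one allowed letter. Its lines need not spell words. Our relation is

$$F=\{x\in X:\text{ some filling satisfies all the equations asserted in }x\}.$$

Line $a$ is *exposed* in $x$ if $x_a(c)\in Y_0$ for some $c\ne0$. A line that is not exposed asserts only $0=0$. In particular, a point with no exposed line belongs to $F$.

The equations asserted by one line mention at most $Cq$ cells in total. To see this, take a maximal linearly independent set of short functions in the image of $x_a$. It has at most $C$ members, and every short function in the image is a sum of some of them. By (P2), that function uses only probes that occur in these members.

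### 4.2 Unsatisfiable formulas

Call $x$ *locally refuted* if there are at most $2p$ lines whose asserted equations are satisfied by no filling. Every point that agrees with $x$ on the blocks of these lines is then outside $F$.

**Proposition 6 (no large flat)** *If $\varphi$ is unsatisfiable, every flat $V\subseteq X$ of codimension at most $16LmC$ contains a locally refuted point.*

*Proof.* Order the lines. Let $U_a\subseteq\operatorname{Hom}(K,Y)$ consist of the blocks $u_a$ of those vectors $u$ in the direction of $V$ whose earlier blocks are all zero. When a point of $V$ is chosen block by block, the values available for block $a$ always form a coset of $U_a$. In particular, the codimensions of the $U_a$ sum to that of $V$.

Erase the lines with $\operatorname{codim}U_a>gC$. There are at most $16Lm/g\le\eta m/4$ of them. For any other line, take the subspace $Y'$ that Proposition 2 gives for $U_a$, and put $Y_a=Y'\cap Y_0$. Its codimension in $Y_0$ is at most $h$. Choosing blocks in order gives the following fact.

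$(*)$ *If at most $q$ functions of $Y_a$ are prescribed for each unerased line $a$, then for some $x\in V$ each image $x_a(K)$ contains the functions prescribed for $a$.*

Let $\Lambda_a$ be the set of words of $W_a$ at which all functions of $Y_a$ vanish. It is a flat or is empty. Evaluations at distinct points of $\Lambda_a$ are distinct linear forms on $Y_0$ that vanish on $Y_a$. Hence $|\Lambda_a|\le2^h$.

Let $E_a$ be the span of $Y_a$ and the checks of $a$. By (P1), its common zero set is $\Lambda_a$. So $E_a$ contains the constant 1 if $\Lambda_a$ is empty. Otherwise it contains every affine function of $z$ that vanishes on $\Lambda_a$. Moreover, the checks span a space of dimension at most $h$ modulo $Y_a$. Therefore each $f\in E_a$ can be brought into $Y_a$ by adding at most $h$ checks.

Suppose first that some $\Lambda_a$ is empty. Taking $f=1$ gives a short $y\in Y_a$ with $\bar y=1$. By $(*)$, line $a$ asserts $1=0$ in some point of $V$, which is locally refuted.

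Otherwise, take $I$ and $J$ from Proposition 5. For $a\in I\cup J$, project $\Lambda_a$ on the at most $p$ cells of $a$ that lie in $I\times J$. The projection is defined by at most $\kappa p$ equations $f=0$, each on at most $\kappa p$ coordinates. Each such $f$ lies in $E_a$. Since $q=\kappa p+h$, it equals $\bar y$ for some short $y\in Y_a$.

By $(*)$, all these equations are asserted in a single point $x\in V$. A filling that satisfied them would agree on $I\times J$ with a listed word of each line in $I\cup J$. These words would have no bad cell in $I\times J$, contrary to the choice of $I$ and $J$. So $x$ is locally refuted. □

### 4.3 Satisfiable formulas

Given a solution, $C$ equations suffice to make a block assert only true statements about it. By varying the mask, we can make these equations hold for any given unexposed block.

An exposed block, however, may assert something false about every solution, and such points of $F$ must be covered too. We handle them by hashing a few blocks, which prevents those blocks from asserting anything new.

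**Proposition 7 (random flat)** *If $\varphi$ is satisfiable, there is a random subset $V$ of $F$, always either empty or a flat of codimension at most $3mC$ in $X$, such that*

$$\Pr[x\in V]\ge2^{-3mC}$$

*for every $x\in F$ with at most $T$ exposed lines.*

*Proof.* Let $(w_a)$ be a solution. Each line has at most $B=2(3\kappa m+1)^q$ short functions. Put $b=C+\lceil\log B\rceil+1$ and $T'=T(Cq+1)$. Then $b=O(L^3\log m)$ and $T'=O(L^{11})$, so (2) gives

$$T'\big(Cb+1+\log(2m)\big)\le mC.\tag{3}$$

Draw $T'$ lines uniformly, with repetition, and call them *frozen*. Impose the following equations on $x'\in X$, with independent choices for different lines.

- For a frozen line $a$, draw uniform linear maps $\chi_a:Y\to\mathbb F_2^b$ and $\tau_a:K\to\mathbb F_2^b$. Require $\chi_a\circ x'_a=\tau_a$.
- For any other line $a$, draw a uniform $\rho_a\in\mathbb F_2^m$. Require all functions in the image of $x'_a$ to vanish at $(w_a,\rho_a)$.

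These are at most $T'Cb+2mC\le3mC$ affine equations. Let $V_0$ be their solution set. Put $V=V_0$ if $V_0\subseteq F$, and $V=\emptyset$ otherwise.

Fix $x\in F$ with at most $T$ exposed lines. Let $S$ be the set of cells mentioned by its asserted equations. Then $|S|\le TCq$, and each cell of $S$ lies on an exposed line. Consider three events.

1. *Every line that is exposed in $x$ or meets $S$ is frozen.* There are at most $T'$ such lines, so this has probability at least $(2m)^{-T'}$.
2. *For each frozen line $a$, we have $\tau_a=\chi_a\circ x_a$, and $\chi_a(x_a(c))\ne\chi_a(y)$ whenever $y$ is short and $x_a(c)\ne y$.* There are at most $2^CB\le2^{b-1}$ pairs $(c,y)$, so this has probability at least $2^{-Cb-1}$ per frozen line.
3. *For each other line $a$, the block $x_a$ satisfies the imposed equations.* Given the first event, $a$ is not exposed. The images under $x_a$ of a basis of $K$ then have linearly independent mask parts. So this has probability $2^{-C}$ per line.

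By (3), the three events occur together with probability at least $2^{-3mC}$. Suppose they do. Then $x\in V_0$, and it remains to show that $V_0\subseteq F$.

Take a filling that witnesses $x\in F$. Keep its letters on $S$, and use the letters of the solution elsewhere. We claim that this new filling witnesses $x'\in F$ for every $x'\in V_0$.

Let $y=x'_a(c)$ be short. If $a$ is frozen, then $\chi_a(y)=\tau_a(c)=\chi_a(x_a(c))$, so $y=x_a(c)$. The equation $\bar y=0$ is thus already asserted in $x$. It mentions only cells of $S$, so it is satisfied.

If $a$ is not frozen, it avoids $S$, so the filling spells $w_a$ on it. Then $\bar y(w_a)=y(w_a)=0$ by the imposed equations. □

## 5 APPROXIMATION

### 5.1 The reduction

The space $X$ has more than $m^2$ coordinates, which is too many to write a truth table. Put

$$t=4mCr,\qquad n=Lt=\Theta(L^6\sqrt s).$$

Draw independent uniform affine maps $\Phi_1,\dots,\Phi_r:\mathbb F_2^n\to X$, and let

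$$R=\{\omega\in\mathbb F_2^n:\ \Phi_j(\omega)\in F\text{ for all }j\in[r]\}.$$

**Theorem 8 (reduction)** *There is a randomized algorithm which, given a 3CNF formula $\varphi$ with $s$ clauses and an integer $1\le L\le s^{1/30}$, outputs in time $2^{O(n)}$ a relation $R\subseteq\{0,1\}^n$, where $n=\Theta(L^6\sqrt s)$. With probability $1-o(1)$ as $s\to\infty$:*

1. *$|R|\ge2^{n-1}$;*
2. *if $\varphi$ is satisfiable, $R$ is a union of at most $2^{n/L}$ flats, each of codimension at most $n/L$;*
3. *if $\varphi$ is unsatisfiable, $R$ contains no flat of dimension $n/L$, and so $\operatorname{cov}(R)\ge2^{n-n/L}$.*

*Proof.* **Density.** For fixed $\omega$ and $j$, the point $\Phi_j(\omega)$ is uniform in $X$. Its lines are exposed independently, each with probability at most $2^{C-m}$. By (2), we have $2m\,2^{C-m}\le2^{-m/2}$. Hence $\Pr[\omega\notin R]\le r2^{-m/2}=o(1)$, and Markov's inequality gives the first item.

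**Running time.** The probability that $\Phi_j(\omega)$ has more than $T$ exposed lines is at most $2^{-mT/2}=2^{-2n}$. With probability $1-o(1)$, this happens for none of the $r2^n$ pairs $(j,\omega)$. The algorithm tests this condition, as well as (P1) and (P2). If a test fails, it outputs an arbitrary relation.

Otherwise it decides whether $\Phi_j(\omega)\in F$ by exhaustive search. It lists the asserted equations and tries all allowed letters in the at most $TCq$ cells that they mention. By (2), this takes time $2^{O(m)}$, and so does testing (P2). The total time is $2^{O(n)}$.

**Satisfiable formulas.** Draw $V_1,\dots,V_r$ independently as in Proposition 7. The set $\bigcap_j\Phi_j^{-1}(V_j)$ is contained in $R$. It is empty or is a flat of codimension at most $3mCr\le t$. It contains any given $\omega\in R$ with probability at least $2^{-3mCr}$.

Take $2^t$ independent sets of this kind. They all miss $\omega$ with probability at most $\exp(-2^{mCr})<2^{-n}$. So some choice of $2^t$ such sets covers $R$.

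**Unsatisfiable formulas.** Call a linear form on $X$ *local* if it depends on at most $2p$ blocks. Since $\dim Y\le(\kappa+2)m$, the number of local forms is at most

$$(2m)^{2p}\,2^{2pC(\kappa+2)m}\le2^{2mCr}=2^{t/2}.$$

Put $\Delta=16LmC$, so that $\Delta r=4n$. Let $G\subseteq\mathbb F_2^n$ be a linear subspace of dimension $t$. Let $\mathcal E_j(G)$ be the set of local forms that vanish on the image of $G$ under the linear part of $\Phi_j$.

Any $\Delta$ given linearly independent local forms all lie in $\mathcal E_j(G)$ with probability $2^{-t\Delta}$. So $\mathcal E_j(G)$ has rank at least $\Delta$ with probability at most $2^{-t\Delta/2}$. This happens for all $j$ with probability at most $2^{-2nt}$. There are at most $2^{nt}$ subspaces $G$. Hence, with probability $1-o(1)$, every $G$ has an index $j$ for which $\mathcal E_j(G)$ has rank less than $\Delta$.

Now let $A=\omega_0+G$ be any flat of dimension $t$, and take such a $j$. Let $V$ be the flat of points of $X$ that agree with $\Phi_j(\omega_0)$ on all forms of $\mathcal E_j(G)$. Its codimension is less than $\Delta$. By Proposition 6, it contains a point $x$ that is refuted on some set of at most $2p$ lines.

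Project $\Phi_j(A)$ on the blocks of these lines. The projection is a flat, and the linear part of each of its equations belongs to $\mathcal E_j(G)$. So $x$ satisfies all its equations. Thus $\Phi_j(\omega)$ agrees with $x$ on these blocks for some $\omega\in A$, and this $\omega$ is not in $R$.

Every flat in $R$ therefore has at most $2^{t-1}$ points. With the first item, this gives $\operatorname{cov}(R)\ge2^{n-t}$. □

### 5.2 Consequences

Since $|R|\ge N/2$, it makes no difference below whether $R$ is given by its truth table or by the list of its vectors.

**Theorem 9 (minimum cover)** *Assume rETH.*

1. *For every $\varepsilon\in(0,1/2)$ there is $\delta>0$ such that no bounded-error algorithm running in time $O(N^{\delta\log N})$ distinguishes $\operatorname{cov}(R)\le N^\varepsilon$ from $\operatorname{cov}(R)\ge N^{1-\varepsilon}$.*
2. *For every fixed $\varepsilon\in(0,1)$, approximating $\operatorname{cov}(R)$ within any ratio between $1+\ln N$ and $N^{1-\varepsilon}$ has time complexity $N^{\Theta(\log N)}$.*
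3. *No bounded-error algorithm running in time $O(2^{n^{1.4}})$, and so none running in time polynomial in $N$, distinguishes $\operatorname{cov}(R)\le2^{n^{0.96}}$ from $\operatorname{cov}(R)\ge2^{n-n^{0.96}}$.*

*Proof.* For the first item, apply Theorem 8 with $L=\lceil1/\varepsilon\rceil$. Then $n^2=O(s/\varepsilon^{12})$. The supposed algorithm would decide $\varphi$ in time $2^{O(n)}+O(2^{\delta n^2})$, which contradicts rETH for small enough $\delta$.

The second item follows from the first, applied with $\varepsilon/3$, and from Proposition 1.

For the third, take $L=\lfloor s^{1/30}\rfloor$. Then $n=\Theta(s^{7/10})$, so $n/L=\Theta(n^{20/21})\le n^{0.96}$ for large $s$. Moreover $n^{1.4}=O(s^{0.98})=o(s)$. □

The same instances apply to the problem of [23]. With $L$ constant, the largest flat in $R$ has at least $N^{1-1/L}$ points in one case and fewer than $N^{1/L}$ in the other. Under rETH, the exponent $\log|R|$ in Zanuttini's algorithm is therefore optimal up to a constant factor, even if a ratio $|R|^{1-\varepsilon}$ is allowed.

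Theorem 9 also separates the worst case from the average case. Let $\beta$ be the largest absolute Fourier coefficient of the function equal to $1$ on $R$ and to $-1$ elsewhere. The mean of this function on a flat of codimension $c$ is a signed sum of $2^c$ coefficients. So a flat contained in $R$ has at most $\beta N$ points. For almost all relations $\beta=O(\sqrt{n/N})$, and computing $\beta$ certifies $\operatorname{cov}(R)=\Omega(\sqrt{N/n})$ in polynomial time.

For unrestricted circuits, a certification algorithm of this kind would give a randomized polynomial-time approximation within $N^{1-\varepsilon}$ on all inputs, for some $\varepsilon>0$ [15]. Under rETH, that implication fails for OR-AND-XOR circuits.

## 6 CONCLUSION

Under rETH, we have determined the time needed to approximate a minimum affine cover, up to a constant factor in the exponent, for all ratios from $1+\ln N$ to $N^{1-\varepsilon}$. Allowing parities in the terms of a DNF thus turns a problem with a logarithmic polynomial-time approximation into one where no ratio $N^{1-\varepsilon}$ is achievable in polynomial time. A knowledge base may have a very short description by affine formulas that cannot be detected efficiently, even from the list of all its models.

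Two questions remain. Our reduction is randomized, and we do not know whether the deterministic ETH suffices. We also made no attempt to optimize the exponent $0.96$, and we do not know whether the problem stays hard for relations that have covers of size polynomial in $n$.

## APPENDIX

This appendix proves the two tools of Section 2.

**Proof of Proposition 2.** For $c\in K$ and $\lambda\in Y^*$, we identify $c\otimes\lambda$ with the linear form $u\mapsto\lambda(u(c))$ on $\operatorname{Hom}(K,Y)$.

*The subspace $Y'$.* Call $\lambda$ *heavy* if there are subspaces $K_1,K_2\subseteq K$, with $\dim K_1\le q$ and $\dim K_2\ge C/2$, such that $\lambda(u(c))=0$ for all $c\in K_2$ and all $u\in U$ that vanish on $K_1$. Let $Y'$ be the common kernel of the heavy forms.

Suppose that $4g+1$ heavy forms $\lambda_i$ are linearly independent, with subspaces $K_1^i,K_2^i$. The sum $K_0$ of the $K_1^i$ has dimension at most $5gq\le C/4$. The maps of $U$ that vanish on $K_0$ form a subspace of codimension at most $gC$ in $\operatorname{Hom}(K/K_0,Y)$.

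This subspace is annihilated by $c\otimes\lambda_i$ for every $c$ in the image of $K_2^i$ in $K/K_0$. Each such image has dimension at least $C/4$. Since the $\lambda_i$ are independent, the annihilator has dimension at least $(4g+1)C/4>gC$, a contradiction. Hence $Y'$ has codimension at most $4g$.

*Forcing one vector.* Let $x\in\operatorname{Hom}(K,Y)$ and $y\in Y'$, and let $K_1$ be a subspace of $K$ of dimension at most $q$. Let $U_1$ consist of the maps of $U$ that vanish on $K_1$. We show that $y$ lies in the image of $x+u$ for some $u\in U_1$. The proposition follows by doing this for $y_1,\dots,y_q$ in turn, with $K_1$ spanned by the preimages already found.

Let $K'$ be a complement of $K_1$. View $U_1$ as a subspace of $\operatorname{Hom}(K',Y)$. Its annihilator $E\subseteq K'\otimes Y^*$ has dimension at most $gC$. Put $B=\{c\in K':x(c)\in Y'\}$. Since $C=24gq$,

$$|B|\ge2^{C-q-4g}\ge4^{2g+1}\,2^{C/2}.$$

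Suppose that no suitable $u$ exists. For each $c\in B$, the vector $y-x(c)$ then lies outside the subspace $\{u(c):u\in U_1\}$. Choose $\lambda_c\in Y^*$ that vanishes on this subspace and not on $y-x(c)$. Then $c\otimes\lambda_c\in E$.

As $y-x(c)\in Y'$, the form $\lambda_c$ is nonzero and not heavy. Consequently, any one form equals $\lambda_c$ for fewer than $2^{C/2}$ vectors $c$. Otherwise those vectors would span a subspace $K_2$ that makes it heavy.

For $B'\subseteq B$, let $E(B')$ be the span of the $c\otimes\lambda_c$ with $c\in B'$. We claim that if $|B'|\ge4\cdot2^{C/2}$, then some $B''\subseteq B'$ satisfies

$$|B''|\ge|B'|/4\qquad\text{and}\qquad\dim E(B')\ge\dim E(B'')+C/2.$$

Applying this claim $2g+1$ times, starting from $B$, gives $\dim E>gC$, which is the desired contradiction.

To prove the claim, draw $v\in Y$ uniformly. Distinct nonzero forms take pairwise independent uniform values at $v$, and no form accounts for more than a quarter of $B'$. So the fraction of $c\in B'$ with $\lambda_c(v)=1$ has mean $1/2$ and variance at most $1/16$. Fix $v$ for which this fraction lies in $[1/4,3/4]$, and put $B''=\{c\in B':\lambda_c(v)=0\}$.

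The linear map $c\otimes\lambda\mapsto\lambda(v)c$ vanishes on $E(B'')$. Its image on $E(B')$ contains $B'\setminus B''$, which has at least $2^{C/2}$ elements. That image therefore has dimension at least $C/2$, and the claim follows. □

**Proof of Proposition 3.** Choose $\mu>0$ with $d\mu\le\min(\alpha/4,1/40)$. Call the last $m_2$ coordinates of a vector its *tail*. The rows of $H$ are parity checks on tails. Delete those that involve a column which is not clean, and let $H'$ be the remaining matrix. At most $d\mu m$ rows are deleted.

Let $\theta$ be a row of $H'$, padded with zeros to length $m$. Then $M_r\theta=0$. The vector $M_c\theta$ is a combination of columns of $M_c$, so it lies in $\mathcal D$. It equals $(M_c-M_r)\theta$, whose weight is at most $d\mu m<m/10$, so it is zero. Thus the tail of every row of $M_c-M_r$ lies in $\ker H'$.

Let $\mathcal N$ be the set of vectors of $\ker H'$ of weight at most $\alpha m_2$. By (B), a vector of $\mathcal N$ of weight $j$ violates at least $j$ rows of $H$, all of which were deleted. Hence $j\le d\mu m$. Since $2d\mu m\le\alpha m/2\le\alpha m_2$, the set $\mathcal N$ is closed under addition, and so it is a linear subspace. Also $\mathcal N\cap\ker H=\{0\}$, again by (B).

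A vector of $\mathcal D$ is determined by its tail, which lies in $\ker H$. There is therefore a linear map $\psi:\mathbb F^m\to\mathcal D$ that is the identity on $\mathcal D$ and vanishes on all vectors with tail in $\mathcal N$. Let $M$ be obtained by applying $\psi$ to each row of $M_c$. Its rows lie in $\mathcal D$. So do its columns, which are combinations of columns of $M_c$.

In a clean row, the tail of $M_c-M_r$ has weight at most $\mu m$ and so lies in $\mathcal N$. Hence $M=M_r$ on that row. In a clean column, $M$ and $M_c$ can then differ only at marked cells or in rows that are not clean. These are fewer than $2\mu m<m/10$ positions, so the two columns are equal. □
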